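\documentclass[12pt]{amsart}
\usepackage{mathtools, amssymb, enumerate, hyperref}
\usepackage[a4paper, margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\theoremstyle{definition}
\newtheorem{definition}{\bf Definition}
\newtheorem{example}{\bf Example}

\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\lVert#1\rVert}
\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\G}{\mathbb G}
\newcommand{\R}{\mathbb R}
\renewcommand{\O}{\mathcal O}
\renewcommand{\t}{\mathbf t}
\newcommand{\W}{\mathcal W}
\newcommand{\ve}{\varepsilon}
\newcommand{\er}{Erd\H{o}s--R\'enyi\ }
\DeclareMathOperator{\var}{\mathbf{Var}}
\DeclareMathOperator{\clip}{clip}

\title[From Quasi-Randomness to Every Graphon]
{From Quasi-Randomness to Every Graphon:\\ A Sharp Time Limit for Edge Occupancy Processes}
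\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study dynamic random graphs on $n$ vertices in which each edge switches on and off with probabilities that are $M$-Lipschitz functions of the average state of the adjacent edges. From any \er initial condition, such a graph stays quasi-random, with concentrated neighborhood averages, until shortly before the time $T_n=\log n/(2\log(1+M/2))$. Our main result is that a bounded number of steps later it can have any structure at all. For every $M>0$, every graphon $W$ and every $\ve>0$, we construct an $M$-Lipschitz rule, independent of $n$, and initial edge densities $p_n$, such that with high probability the process started from $\G(n,p_n)$ is $\ve$-close to $W$ from time $T_n+\O(1)$ until a time exponential in $n$.
\end{abstract}

\maketitle

\section{Introduction}
\noindent
An occupancy process on the line graph $L(K_n)$ is a dynamic random graph in which every edge reacts to the edges that share an endpoint with it. Sclosa, Mandjes and Bick~\cite{SMB} proved that local averages of a Lipschitz occupancy process remain concentrated for a time logarithmic in the degree. They applied their estimates to dynamic random graphs that start from an \er graph and stay quasi-random at bounded times, and they closed by observing that the homogeneous state can be linearly unstable. This raises two questions. Exactly how long does Lipschitz continuity keep the graph quasi-random? And does any weaker structural conclusion survive afterwards?

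We answer these questions in two theorems. The first extends the range of times in which concentration is known. The second, which is our main result, shows that the new range is optimal up to an additive constant, and that just beyond it the graph can approximate any graphon. Both hold for every Lipschitz constant, however small.

\smallskip

We identify a graph on $[n]=\{1,\dots,n\}$ with its adjacency matrix $X$. For a pair $e=\{i,j\}$, the \emph{neighborhood average} $X_{N_e}$ is the average of $X$ over the $2n-4$ pairs that share one vertex with $e$. In terms of the degrees $d_i(X)=(n-1)^{-1}\sum_{j\ne i}X_{ij}$,
\begin{equation}\label{eq:nbhd}
X_{N_e}=\tfrac12\bigl(d_i(X)+d_j(X)\bigr)+\O(1/n).
\end{equation}
We write $\E^Y$ for conditional expectation given $Y$, and \emph{w.h.p.} for ``with probability tending to one as $n\to\infty$''.

\begin{definition}[{\cite[Definition~1 and Section~5]{SMB}}]
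An \emph{$M$-Lipschitz rule} is a pair of $M$-Lipschitz functions $f,g\colon[0,1]\to[0,1]$. In one step of the associated \emph{edge process} $(X(t))_{t\ge0}$, each present edge $e$ is deleted with probability $f(X_{N_e}(t))$ and each absent edge $e$ is added with probability $g(X_{N_e}(t))$, independently given $X(t)$.
\end{definition}

The cut norm of an $n\times n$ matrix is $\norm{Y}_\square=n^{-2}\max_{S,S'}|\sum_{i\in S,j\in S'}Y_{ij}|$. A \emph{graphon} is a symmetric measurable function $W\colon[0,1]^2\to[0,1]$, and $\delta_\square$ denotes the cut distance. Convergence in $\delta_\square$ is equivalent to convergence of all homomorphism densities $\t(F,\cdot)$, and quasi-random sequences are those with a constant limit~\cite{CGW,Lovasz}.

\subsection{Main results}
Throughout, we fix $M>0$ and set
\[
\lambda=1+\frac M2,\qquad T_n=\frac{\log n}{2\log\lambda},\qquad\text{so that }\lambda^{T_n}=\sqrt n .
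\]
On $L(K_n)$, the bound of \cite[Theorem~1]{SMB} is of order $(1+M)^tn^{-1/2}$, so it is informative until time $\log n/(2\log(1+M))$. Concentration around the mean lasts longer.

\begin{theorem}[Quasi-Randomness before $T_n$]\label{thm:before}
There is a constant $C_M$ with the following property. Let $(f,g)$ be an $M$-Lipschitz rule, let $n\ge4$ and $p\in[0,1]$, and let $X(0)=\G(n,p)$. Then, for every edge $e$ and $0\le t\le T_n$,
\[
\var X_{N_e}(t)+\E\norm{X(t)-\E X_e(t)}_\square^4\le C_M\,\lambda^{-2(T_n-t)} .
\]
\end{theorem}

The factor $1/2$ in $\lambda$ is the limit of the second eigenvalue of the random walk on $L(K_n)$.

\begin{theorem}[Every Graphon after $T_n$]\label{thm:after}
For every $M>0$, every graphon $W$ and every $\ve>0$, there are an $M$-Lipschitz rule $(f,g)$, constants $C,c>0$, and a sequence $p_n$ with a limit in $(0,1)$, such that the edge process with $X(0)=\G(n,p_n)$ satisfies, w.h.p.,
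\[
\delta_\square(X(t),W)\le\ve\qquad\text{for all }\ T_n+C\le t\le e^{cn}.
\]
\end{theorem}

Note that the rule does not depend on $n$, whereas the initial density does and is part of the construction. If $W$ has a non-constant degree function and $\ve$ is small, then \eqref{eq:nbhd} and the symmetry between vertices show that $\var X_{N_e}(t)$ is bounded away from zero at these times. So the time $T_n$ is optimal for both quantities in Theorem~\ref{thm:before}.

If the rule may vary with $n$, the two theorems determine the possible limits exactly. Given positive integers $t_n$, call $W$ \emph{attainable} if $\delta_\square(X(t_n),W)\to0$ in probability for some sequence of $M$-Lipschitz rules and \er initial conditions.

\begin{corollary}[Attainable Limits]\label{cor:limits}
If $t_n-T_n\to-\infty$, then the attainable graphons are exactly the constant ones. If $t_n-T_n\to+\infty$ and $\log t_n=o(n)$, then every graphon is attainable.
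\end{corollary}

\subsection{Method and related work}
By \eqref{eq:nbhd}, an edge sees little more than the sum of the degrees of its endpoints. Suppose that the vertices form $k$ classes whose degrees have distinct pairwise sums. Then an edge can read off the classes of its endpoints, and a block pattern with these degrees is easy to maintain. The difficulty is to get there. First, the classes must be created out of Gaussian degree fluctuations by a rule that does not depend on time. We do this by using the edge density as a clock. Second, the classes must travel to the degrees prescribed by $W$. On the way different pairs of classes pass through the same sums, and a small Lipschitz constant prevents the rule from telling them apart. We therefore move one class at a time, in a relay where each arrival releases the next class.

Error bounds for deterministic approximations of occupancy and related processes appear in \cite{BMP,HMP,KR,SMB}. Graphon-valued limits of other edge dynamics are studied in \cite{AdHR,GHSS}. For the flip processes of \cite{GHSS}, a limiting trajectory that starts from a constant graphon stays constant, whereas here all the structure comes from fluctuations that such a limit discards. Universality results of a different kind are known for networks whose vertices carry internal states~\cite{MS}, and for deterministic edge rules that inspect more of the local structure than degrees~\cite{KST}. We know of no earlier result like Theorem~\ref{thm:after}. Theorem~\ref{thm:before}, by contrast, is a short application of the classical method of Dobrushin and Vasershtein~\cite{Vasershtein}; see \cite{CCR} for its use in concentration inequalities. Lemma~\ref{lem:shape} is in the spirit of ensemble control~\cite{AS}.

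Theorem~\ref{thm:before} is proved in Section~\ref{sec:before}, and Theorem~\ref{thm:after} in Sections~\ref{sec:det} and~\ref{sec:prob}. Section~\ref{sec:app} proves Corollary~\ref{cor:limits} and corrects a rate stated in~\cite{SMB}. We use the inequalities of Efron--Stein, Hoeffding and Bernstein in their standard forms~\cite{BLM}.

\section{Proof of Theorem~\ref{thm:before}}\label{sec:before}
\noindent
For a real function $F$ on graphs, let $c_e(F)$ be the largest change in $F$ caused by flipping the edge $e$. We regard $c(F)$ as a row vector. Let $\Pi$ be the transition matrix of the random walk on $L(K_n)$.

\begin{lemma}\label{lem:var}
If the rule is $M$-Lipschitz and the edges of $X(0)$ are independent, then
\[
\var F(X(t))\le\frac14\sum_{s=0}^t\norm{c(F)(I+M\Pi)^s}_2^2 .
\]
\end{lemma}
\begin{proof}
Let $F_s(x)=\E(F(X(s))\mid X(0)=x)$. Flipping $x_e$ changes the probability that $e$ is present at the next step by at most $1$. For an adjacent edge the change is at most $M/(2n-4)$, and for other edges it is zero. Since updates are independent, $c(F_{s+1})\le c(F_s)(I+M\Pi)$ entrywise. The process $(F_{t-s}(X(s)))_{0\le s\le t}$ is a martingale. By the Efron--Stein inequality, the variance of its $s$-th term given the past is at most $\frac14\norm{c(F_{t-s})}_2^2$, also for $s=0$. Summing over $s$ gives the claim.
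\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:before}]
The symmetric matrix $\Pi$ has the simple eigenvalue $1$. Its other eigenvalues, $(n-4)/(2n-4)$ and $-1/(n-2)$, lie in $[-\frac12,\frac12]$. Hence
\[
\norm{c(I+M\Pi)^s}_2^2\le(1+M)^{2s}\binom n2^{-1}\norm c_1^2+\lambda^{2s}\norm c_2^2 .
\]
Since $1+M<\lambda^2$, we have $(1+M)^{2s}\le n\lambda^{2s}$ for $s\le T_n$. So if $F$ depends on $\O(n)$ edges and $c_e(F)=\O(1/n)$, then Lemma~\ref{lem:var} gives $\var F(X(t))=\O_M(\lambda^{2t}/n)$ for $t\le T_n$.

This applies to $X_{N_e}$ and to the degrees. Let $\tilde X_{ij}=X_{ij}(t)-\E X_e(t)$ for $i\neq j$, and $\tilde X_{ii}=0$. The bound also applies to $F_{ij}=n^{-1}\sum_l\tilde X_{il}\tilde X_{jl}$. The average of $F_{ij}$ over all $i,j$ equals $n^{-1}\sum_l(n^{-1}\sum_i\tilde X_{il})^2$. By symmetry, therefore, $\abs{\E F_{12}}\le\var d_1(X(t))+\O(1/n)$, and so $\E F_{12}^2=\O_M(\lambda^{2t}/n)$. Finally,
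\[
\norm{\tilde X}_\square^4\le\norm{\tilde X/n}_{\mathrm{op}}^4\le\operatorname{tr}(\tilde X/n)^4=n^{-2}\sum_{i,j}F_{ij}^2 .
\]
Diagonal terms contribute $\O(1/n)$, and $\lambda^{2t}/n=\lambda^{-2(T_n-t)}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:after}: Deterministic Part}\label{sec:det}
\noindent
In this section we find a rule under which the deterministic process carries an almost constant block matrix to an approximation of $W$. In Section~\ref{sec:prob} we produce that block matrix from an \er graph.

For a symmetric $k\times k$ matrix $U$, let $d_a(U)$ be its row averages and let $s_{ab}(U)=(d_a(U)+d_b(U))/2$. The block version of the deterministic process of \cite{SMB} is the iteration of
\[
\Gamma(U)_{ab}=U_{ab}\bigl(1-f(s_{ab}(U))\bigr)+(1-U_{ab})\,g(s_{ab}(U)).
\]

We assume $\ve<1/100$ and prove the theorem with $13\ve$ in place of $\ve$. Choose $k\ge400/\ve^2$ so large that $W$ is within $\ve$ in $L^1$ of its average over a $k\times k$ grid. Truncating the entries and overwriting $3k$ of them, we obtain a symmetric matrix $A$ with
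\[
A_{aa}=1-6\ve,\qquad A_{a,a+1}=4\ve\ \ (\text{indices mod }k),\qquad 5\ve\le A_{ab}\le1-8\ve\ \text{ otherwise}.
\]
Its step graphon is within $10\ve$ of $W$, even if the diagonal is replaced by arbitrary values in $[0,1]$.

Let $A^0$ have the same diagonal as $A$ and all other entries equal to $4\ve$, and put $A^\tau=(1-\tau)A^0+\tau A$. All rows of $A^0$ have the same average $q<5\ve$. The row averages $D_a=d_a(A)$ satisfy $q<D_a\le1-8\ve$. After rotating the labels we may assume that $D_1$ is the smallest. Fix a permutation $\pi$ of $[k]$ with $\pi(1)=1$ such that $D_a\le D_b$ whenever $\pi(a)<\pi(b)$.

\subsection{Moving one class at a time}
If $g(s)=r\Phi(2s)$ and $f=r-g$, then the row averages evolve under $\Gamma$ by the Euler scheme, with step $r$, of
\begin{equation}\label{eq:ode}
\dot d_a=\frac1k\sum_{b=1}^k\Phi(d_a+d_b)-d_a .
\end{equation}
Call a finite family of reals \emph{generic} if two sums of three of its members, with repetition allowed, are equal only when the multisets of indices are equal. Call $z\in\R^k$ \emph{admissible} if it is generic, $z_1=q$, the coordinate $z_a$ increases with $\pi(a)$, and $\max_az_a\le q+\ve/(4k)$.

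\begin{lemma}[Relay]\label{lem:relay}
Let $z$ be admissible, let $w>0$ be sufficiently small, and let $Q=\{d:\norm{d-z}_\infty\le w\}$. There are a Lipschitz function $\Phi\colon\R\to[0,1]$ and an equilibrium $z^*\in(q,1)^k$ of \eqref{eq:ode} such that:
\begin{enumerate}[(i)]
\item $\dot d_1\ge\ve/k$ on $Q$;
\item every solution starting in $Q$ converges to $z^*$ and satisfies $\min_ad_a(t)\ge d_1(0)$ for all $t\geq0$;
\item $\Phi$ is constant near each $z_a^*+z_b^*$, with value $A_{ab}$ if $a\ne b$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Sites.} Let $R$ be a large integer. For $i=a+hk$ with $a\in[k]$ and $0\le h\le R$, write $\langle i\rangle=a$ and $\tau_i=h/R$. For $i>k$ choose $z_i$ within $R^{-2}$ of $z_a+\tau_i(D_a-q)$, in such a way that the whole family $(z_i)$ is generic. Class $a$ will visit the sites $z_a,z_{a+k},\dots,z_{a+Rk}=:z_a^*$. For $\abs{i-l}<k$ put
\[
\alpha_{il}=A^{\min(\tau_i,\tau_l)}_{\langle i\rangle\langle l\rangle}.
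\]
We fix $R$ so large that
\begin{gather}
\Bigl|\sum_{l=j}^{j+k-1}\alpha_{il}-kz_i\Bigr|\le\frac\ve2\qquad\text{for }j\le i\le j+k-1,\label{eq:balance}\\
z_j<z_{j+k}\le1-7\ve,\qquad z_i\notin(z_j,z_{j+k})\quad\text{for }\abs{i-j}<2k.\label{eq:clear}
\end{gather}
Indeed, the left side of \eqref{eq:balance} is at most $\ve/4+\O(k/R)$. For \eqref{eq:clear}, note that the interval has length $\O(1/R)$, while $\abs{z_a-z_b+\tau(D_a-D_b)}\ge\abs{z_a-z_b}>0$ for distinct $a,b\in[k]$ and $\tau\ge0$.

\emph{The function $\Phi$.} Let $\Delta$ be the least distance between distinct sums of three sites. The numbers $z_i+z_l$ with $0\le l-i<k$ are called \emph{marks}, and they are $\Delta$-separated. Put
\[
B=1-4\ve,\qquad \ell=5/\ve,\qquad K=10\ell,
\]
and let $w\le\ve\min(\Delta,1)/(100Kk)$. The \emph{window} of a mark is the interval of radius $(K+1)w$ around it. We set $\Phi=B$ outside the windows. At the point $z_i+z_l+yw$ of a window, $\Phi$ is given by one of three profiles, interpolated linearly.
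\begin{itemize}
\item \emph{Trigger}, if $l=i+k-1$ and $2\le i\le Rk$. Here $\Phi=1$ for $-\ell\le y\le0$, and $\Phi=B$ for $y\notin(-\ell-1,1)$.
\item \emph{Plateau}, for all other pairs $i<l$. Here $\Phi=\alpha_{il}$ for $\abs y\le K$, and $\Phi=B$ for $\abs y=K+1$.
\item \emph{Notch}, if $i=l\ge2$. Here $\Phi=0$ for $2\le y\le4$, and $\Phi=B$ for $y\notin(-2,6)$.
\end{itemize}
In the window of $2z_1$ we keep $\Phi=B$. In the notches with $i>Rk$ we replace the interpolation on $[-2,2]$ by a non-increasing Lipschitz one that equals $kz_i-\sum_{l>Rk,\,l\ne i}\alpha_{il}$ for $\abs y\le1$. This value lies in $(0,B)$ by \eqref{eq:balance}. Then $z^*$ is an equilibrium and (iii) holds.

\emph{Stages.} The \emph{offset} of class $b$ from a site $z_i$ is $(d_b-z_i)/w$. In stage $j$, where $1\le j\le Rk$, the \emph{runner} $a=\langle j\rangle$ travels from $z_j$ to $z_{j+k}$. The other classes are \emph{residents} at the sites $z_{j+1},\dots,z_{j+k-1}$, and the resident at $z_{j+1}$ is the \emph{successor}. The stage ends when the offset of the runner from $z_{j+k}$ reaches $-1$.

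Our induction hypothesis is that, at the start of stage $j$, the residents have offsets in $[-1,1]$ and the runner has offset from $z_j$ in $[3,K/2]$, or in $[-1,1]$ if $j=1$. For $j=1$ this says that $d\in Q$. We argue up to the first time at which the offset of the successor leaves $(-2,K/2)$ or that of another resident leaves $(-2,2)$. The estimates below show that this does not happen during the stage.

The sum of the positions of two distinct residents lies in the flat part of their plateau. So, by \eqref{eq:balance}, the resident $b$ at $z_i$ satisfies
\begin{equation}\label{eq:resident}
k\dot d_b=\bigl[\Phi(2d_b)-(1-6\ve)\bigr]+\bigl[\Phi(d_a+d_b)-\alpha_{ij}\bigr]+e_b,\qquad\abs{e_b}\le\ve .
\end{equation}
In particular $|\dot d_b|\le3/k\le\ve$.

\emph{The runner advances.} Suppose first that the runner is within $2Kw$ of $z_j$. Then $\Phi(2d_a)=B$, since it has passed its notch or has none, and $\Phi(d_a+d_b)\ge\alpha_{ij}$ for the resident $b$ at $z_i$. Hence $k\dot d_a\ge B-(1-6\ve)-\ve=\ve$ by \eqref{eq:balance}. For $j=1$ this proves (i). The same bound holds within $2Kw$ of $z_{j+k}$, until the end of the stage, with $\alpha_{i,j+k}$ in place of $\alpha_{ij}$.

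In between, we say that the runner is \emph{in flight}. We claim that $d_a+d_b$ then lies in a window for at most one resident $b$. Otherwise there are resident sites $z_l\ne z_{l'}$ and marks with
\[
\abs{d_a+z_l-z_{i_1}-z_{i_2}}<2Kw,\qquad\abs{d_a+z_{l'}-z_{i_3}-z_{i_4}}<2Kw .
\]
The sums $z_{l'}+z_{i_1}+z_{i_2}$ and $z_l+z_{i_3}+z_{i_4}$ then differ by less than $\Delta$. By genericity $l\in\{i_1,i_2\}$, say $l=i_2$. Thus $\abs{d_a-z_{i_1}}<2Kw$ and $\abs{i_1-j}<2k$, which contradicts \eqref{eq:clear}. This proves the claim, so in flight
\[
\dot d_a\ge(1-2/k)B-(1-7\ve)\ge2\ve .
\]

\emph{The residents stay.} Fix the resident $b$ at $z_i$. Call a mark \emph{foreign} if it is neither $z_i+z_j$ nor $z_i+z_{j+k}$. Suppose that $d_a+d_b$ is outside the foreign windows. If $b$ is the successor and $j<Rk$, suppose also that this sum has not reached the raised part of the trigger at $z_{j+1}+z_{j+k}$. Then
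\[
\alpha_{ij}\le\Phi(d_a+d_b)\le B .
\]
Here we use that $\alpha_{i,j+k}\ge\alpha_{ij}$, and that a trigger at $z_j+z_{j+k-1}$ has been passed, because the relevant offsets add up to at least $1$. So the second bracket in \eqref{eq:resident} lies in $[0,1-8\ve]$. It follows that $k\dot d_b\ge\ve$ at offsets in $[-2,-1]$, and $k\dot d_b\le-\ve$ at offsets in $[1,2]$.

Whenever $d_a+d_b$ is within $\Delta/2$ of a foreign mark, the runner is in flight, and $d_a+d_b$ increases at a speed between $\ve$ and $2$. Crossing a foreign window therefore displaces $b$ by at most
\[
\frac{2(K+1)w}{\ve}\cdot\frac3k<w .
\]
Each crossing is followed by a period of flight of length at least $\Delta/8>kw/\ve$ in which $d_a+d_b$ meets no window. During this period the offset of $b$ returns to $[-1,1]$. Hence the offset stays in $(-2,2)$, and it lies in $[-1,1]$ once the flight is over. This remains true until the end of the stage, except for the successor when $j<Rk$.

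\emph{The successor is released.} Let $j<Rk$ and let $b$ be the successor. Let $y_a$ and $y_b$ be the offsets from $z_{j+k}$ and $z_{j+1}$. The previous step applies until $y_a=-\ell-2$, when $y_b\in[-1,1]$. From then on, the sums of the runner with the other residents lie in the flat parts of their plateaus. Measure time in units of $kw$, and recall that $\alpha_{j+1,j}=\alpha_{j+1,j+k}=4\ve$ and that now $\Phi(d_a+d_b)\in[B,1]$. By \eqref{eq:balance}, the speed of $y_a$ lies in $[1-7\ve,1-\ve]\subset[\frac12,1]$. By \eqref{eq:resident}, the speed of $y_b$ is at most $1$, and it is at least $\ve$ whenever
\[
\Phi(d_a+d_b)=1\qquad\text{or}\qquad y_b\notin(-1,3).
\]
One of these conditions holds as long as $-\ell+1\le y_a\le-3$, which lasts at least $\ell-4\ge4/\ve$ time units. So $y_b$ reaches $3$ and does not fall below it again. The stage ends within $2(\ell+1)$ time units, so $y_b\le2\ell+3<K/2$. This is the induction hypothesis for stage $j+1$.

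\emph{Conclusion.} After stage $Rk$, all offsets from the final sites lie in $[-1,1]$. There \eqref{eq:ode} decouples into scalar equations whose right sides are strictly decreasing and vanish at $z_a^*$. Hence $d\to z^*$. Finally, $d_1$ increases during stage $1$, and all other positions that occur are at least $\min_{i\ge2}z_i-2w>q+w$. This proves (ii).
\end{proof}

\subsection{Entering the relay}
The relay needs a very small rate $r$, while the classes will be created at a larger rate. We join the two regimes through the tent function
\[
\beta(s)=m\max\bigl(0,\min(s-q/2,\,q-s)\bigr),\qquad m=\min(M,1)/8 .
\]

\begin{proposition}[Deterministic Orbit]\label{prop:det}
There are $\mu_0\in(q/2,q)$, a vector $u\in\R^k$ with
\begin{equation}\label{eq:u}
\sum_au_a=0,\qquad\norm u_\infty\le\frac{m\beta(\mu_0)}{64\lambda},
\end{equation}
and an $M$-Lipschitz rule with $f=g=\beta$ on $[0,\mu_0]$, such that the following holds. The $\Gamma$-orbit of
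\[
U^0_{ab}=\mu_0+(1-2\mu_0)(u_a+u_b)
\]
has all row averages above $\mu_0-\beta(\mu_0)/4$, and it converges to a matrix $A^*$ that equals $A$ off the diagonal. Moreover, $s_{ab}(A^*)>q$, and for some $r\in(0,1)$ we have $g=rA^*_{ab}$ and $f=r-g$ near each $s_{ab}(A^*)$.
\end{proposition}

\begin{proof}
\emph{A backward orbit.} Let $m'=m(1-2q)$ and define $\Theta\colon\R^k\to\R^k$ by
\[
\Theta(y)_a=y_a+\frac{m'}k\sum_b\Bigl(-\frac{y_a+y_b}2\Bigr)_+ .
\]
Since $\Theta-\mathrm{id}$ is a contraction in the sup norm, $\Theta$ is a bijection. Let $y^*_1=-1$ and $y^*_a=4^{\pi(a)}$ for $a\ne1$. Along the backward orbit of $y^*$ no coordinate increases. The term $a=b=1$ alone lowers the mean $\bar y$ by at least $m'/k^2$ per step, so the mean is eventually negative. We have $\overline{\Theta(y)}\ge(1-m')\bar y$, so from then on each backward step multiplies $\abs{\bar y}$ by at least $(1-m')^{-1}$. It multiplies $\max y-\min y$ by at most $(1-m'/2)^{-1}$. We can therefore fix $N$ such that $y=\Theta^{-N}(y^*)$ satisfies
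\[
\bar y<0,\qquad\max y-\min y\le m^2\abs{\bar y}/(128\lambda).
\]
For small $\sigma>0$ put $\mu_0=q+\sigma\bar y$ and $u_a=\sigma(y_a-\bar y)/(1-2\mu_0)$. Then $\beta(\mu_0)=m\sigma\abs{\bar y}$, so \eqref{eq:u} holds, and $d_a(U^0)=q+\sigma y_a$.

\emph{The rule $f=g=\beta$.} For this rule $\Gamma(U)_{ab}=U_{ab}+\beta(s_{ab})(1-2U_{ab})$. For $N$ steps the entries are $q+\O(\sigma)$, and the vector $(d-q)/\sigma$ follows $\Theta$ up to errors $\O(\sigma)$. So after $N$ steps $d_a=q+\sigma y_a^*+\O(\sigma^2)$. Now $s_{ab}>q$ unless $a=b=1$, and only $U_{11}$ continues to change. Each step adds
\begin{equation}\label{eq:extra}
m(q-d_1)_+(1-2U_{11})/k
\end{equation}
to $d_1$. Hence $d_1$ increases to $q$, while $U_{11}=q+\O(\sigma)<1/5$. The limit $z$ of the row averages has $z_1=q$ and $z_a=q+\sigma4^{\pi(a)}+\O(\sigma^2)$ for $a\ne1$. The family $0,4^2,\dots,4^k$ is generic, so $z$ is admissible for small $\sigma$, which we now fix. Along this orbit no entry decreases, so all row averages are at least $\mu_0-\norm u_\infty$.

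\emph{Adding the relay.} Apply Lemma~\ref{lem:relay} with $w<(q-\mu_0)/2$. Let $\chi$ be $0$ below $q-2w$, $1$ above $q-w$, and linear in between. For small $r$, the rule
\[
g(s)=\beta(s)+r\chi(s)\Phi(2s),\qquad f(s)=\beta(s)+r\chi(s)\bigl(1-\Phi(2s)\bigr)
\]
is $M$-Lipschitz. As $r\to0$, its orbit converges at each fixed time to the previous orbit. So at some time independent of $r$ we have $\norm{d-z}_\infty\le w/4$ and $U_{11}<1/5$.

While $d\in Q$, the row averages follow the Euler scheme of \eqref{eq:ode}, except that $d_1$ also gains \eqref{eq:extra}. By Lemma~\ref{lem:relay}(i), as long as $d\in Q$ and $U_{11}\le1/4$, the coordinate $d_1$ gains at least $r\ve/k+m(q-d_1)_+/(2k)$ per step. It thus passes $q$ within $\O(\log(1/r))$ steps, and reaches $q+\ve w/(4k)$ within $w/(4r)+1$ further steps. In this time the terms of order $r$ move each entry by at most $w/2$, and \eqref{eq:extra} only moves $d_1$ towards $q$. So the conditions $d\in Q$ and $U_{11}\le1/4$ do persist.

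We have reached the compact set $Q\cap\{d_1\ge q+\ve w/(4k)\}$. By Lemma~\ref{lem:relay}(iii), there is an open cube centered at $z^*$ on which \eqref{eq:ode} reads $\dot d=z^*-d$. By (ii) and compactness, the solutions from our compact set stay uniformly above $q$, and after a bounded time they all lie in the concentric cube of half the size. For small $r$, the Euler scheme therefore stays above $q$, where $\beta=0$ and $\chi=1$, and enters the cube. There $\Gamma(U)=(1-r)U+rA^*$ with $A^*_{ab}=\Phi(z_a^*+z_b^*)$ and $d(A^*)=z^*$. The claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:after}: Probabilistic Part}\label{sec:prob}
\noindent
We say that a graph $X$ is \emph{$\eta$-close} to a $k\times k$ matrix $U$ if there is a partition $a\colon[n]\to[k]$, into classes whose sizes differ by at most one, such that $\norm{X-(U_{a(i)a(j)})_{ij}}_\square\le\eta$. Our goal is to make $X(t)$ close to $U^0$ at a time $T_n+\O(1)$.

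\subsection{Shaping the degree distribution}
We first treat a model in which the rule may change at every step. For a bounded $M$-Lipschitz function $h\colon\R\to\R$ and an integrable random variable $Y$, let
\[
S_hY=Y+\E^Yh\Bigl(\frac{Y+Y'}2\Bigr),
\]
where $Y'$ is an independent copy of $Y$. Writing $\W$ for the $1$-Wasserstein distance between laws, we have
\begin{equation}\label{eq:wass}
\W(S_hY,S_h\tilde Y)\le(1+M)\,\W(Y,\tilde Y).
\end{equation}
Multiplying $Y$ by $\sigma>0$ corresponds to replacing $h$ by $\sigma h(\cdot/\sigma)$, which is again $M$-Lipschitz. Let $Z$ be standard normal, and let $\clip(s,\delta)=\max(-\delta,\min(s,\delta))$.

\begin{lemma}[Shaping]\label{lem:shape}
For every bounded random variable $\Upsilon$ and every $\zeta>0$, there are $\Lambda>0$ and bounded $M$-Lipschitz functions $H_1,\dots,H_L$ such that
\[
\W\bigl(\Lambda^{-1}S_{H_L}\cdots S_{H_1}(\theta Z),\,\Upsilon\bigr)\le\zeta\qquad\text{for all }\theta\in[1,\lambda].
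\]
\end{lemma}

\begin{proof}
\emph{From uniform to $\Upsilon$.} Let $V$ be uniform on $[-1,1]$. Choose a smooth increasing diffeomorphism $\psi$ of $\R$, equal to the identity outside a compact set, with $\W(\psi(V),\Upsilon)\le\zeta/3$. The maps $(1-\tau)\,\mathrm{id}+\tau\psi$, for $0\le\tau\le1$, form the flow of a smooth vector field. Let $I$ be a compact interval whose interior contains the orbits of $[-1,1]$. If a polynomial $P(\tau,y)$ is sufficiently close to this field on $[0,1]\times I$, then for all large $N$ the scheme
\[
Y_0=V,\qquad Y_{l+1}=Y_l+N^{-1}P(l/N,Y_l)
\]
stays in $I$ and satisfies $\abs{Y_N-\psi(V)}\le\zeta/3$.

On polynomials of degree at most $\deg P$, the linear map $H\mapsto\E H((\,\cdot+Y_l)/2)$ is triangular. Its diagonal entries are $1,\frac12,\frac14,\dots$, and its other entries are bounded in terms of $I$ and $\deg P$. So there are polynomials $P_l$, with coefficients bounded independently of $l$ and $N$, such that $\E P_l((y+Y_l)/2)=P(l/N,y)$. Restrict $P_l/N$ to $I$ and extend it by constants. For large $N$, which we fix, this gives a bounded $M$-Lipschitz function $h$ with $S_hY_l=Y_{l+1}$.

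\emph{From Gaussian to uniform.} Let $h=M\clip(\cdot,\delta)$ and write $S_h^l(\theta Z)=\psi_l(Z)$. By induction, $\psi_l$ is odd and $\psi_l(z)-z$ is non-decreasing. By symmetry, $\psi_{l+1}(z)-\psi_l(z)=\E h((\psi_l(z)-\psi_l(Z))/2)$. Therefore
\[
\bigl|\psi_{l+1}(z)-\psi_l(z)-M\delta\,\E\operatorname{sgn}(z-Z)\bigr|\le M\delta\,\P(\abs{Z-z}\le2\delta)\le2M\delta^2 .
\]
The map $z\mapsto\E\operatorname{sgn}(z-Z)$ carries the law of $Z$ to that of $V$. With $\Lambda=lM\delta$ we get $\W(\psi_l(Z)/\Lambda,V)\le\lambda/\Lambda+2\delta$. Choose $\delta$ and then $l$ so that this is at most $(1+M)^{-N}\zeta/3$. Now append the $N$ functions of the first step, rescaled by $\Lambda$, and use \eqref{eq:wass}.
\end{proof}

\subsection{The edge density as a clock}
If the edge density advances at each step by much more than the spread of the degrees, then successive steps use disjoint parts of the domain of the rule. In this way one rule can carry out the whole sequence of Lemma~\ref{lem:shape}.

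\begin{proposition}[Creation of Classes]\label{prop:classes}
Let $\eta>0$. The rule of Proposition~\ref{prop:det} can be modified below $\mu_0-\beta(\mu_0)/4$, remaining $M$-Lipschitz, so that the following holds. There are $p_n\to q/2$ and $t_n=T_n+\O(1)$ such that, if $X(0)=\G(n,p_n)$, then w.h.p.\ $X(t_n)$ is $\eta$-close to $U^0$.
\end{proposition}

\begin{proof}
We shift time so that the process starts at a negative time $t_0=t_0(n)$ and is observed at time $0$.

\emph{Step 1: the clock.} The map $s\mapsto s+\beta(s)(1-2s)$ is an increasing homeomorphism of $[q/2,q]$. Let $(\mu_t)_{t\le0}$ be the backward orbit of $\mu_0$. It converges geometrically to $q/2$. Put
\[
\beta_t=\beta(\mu_t),\qquad\kappa_t=1-2\mu_t\in[\tfrac12,1],\qquad\rho_t=m\beta_t/8 .
\]
Then $\kappa_{t+1}=(1-2\beta_t)\kappa_t$, $\ \mu_{t+1}-\mu_t\ge\beta_t/2$, and $\beta_{t+1}\le(1+m)\beta_t$. Hence the intervals $I_t=[\mu_t-\beta_t/8,\mu_t+\beta_t/8]$, $t<0$, are disjoint and lie below $\mu_0-\beta_0/4$. Also $\rho_t\ge\rho_0(1+m)^t$.

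Let $(h_t)_{t<0}$ be $M$-Lipschitz functions with
\begin{equation}\label{eq:fit}
\sum_{s\le t}\norm{h_s}_\infty\le\rho_t/2\qquad\text{for all }t<0 .
\end{equation}
We redefine the rule for $\abs{s-\mu_t}\le\rho_t$ by
\begin{equation}\label{eq:rule}
g(s)=\beta_t+\kappa_{t+1}h_t\Bigl(\frac{s-\mu_t}{\kappa_t}\Bigr),\qquad f(s)=2\beta_t-g(s),
\end{equation}
and interpolate linearly to the values of $\beta$ at the endpoints of $I_t$. The interpolating slopes are at most $\frac32\rho_t/(\beta_t/8-\rho_t)\le2m$ in absolute value. So the result is an $M$-Lipschitz rule.

\emph{Step 2: choice of the $h_t$.} Let $\nu=1+M/4$. For small $\omega>0$ there is an $M$-Lipschitz function $H$, with $\norm H_\infty\le M\norm u_\infty/2$, that equals $M(u_a+u_b)/4$ within distance $\omega$ of each point $(u_a+u_b)/2$. Choose $0<\xi\le\eta/10$ with $16\xi\norm u_\infty\le\omega$. Apply Lemma~\ref{lem:shape} with $\zeta=\xi\omega/12$ and $\Upsilon=u_a$, where $a$ is uniform on $[k]$. Take a large constant $\gamma$, and then a large integer $J$. Put $t_1=-J-L$ and $\sigma=\nu^{-J}/\Lambda$, and define
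\[
h_t(s)=\begin{cases}
M\clip\bigl(s,\gamma\sigma\lambda^{(t-t_1)/2}\bigr),&t<t_1,\\
\sigma H_{t-t_1+1}(s/\sigma),&t_1\le t<-J,\\
\nu^tH(s/\nu^t),&-J\le t<0 .
\end{cases}
\]
None of these functions depends on $n$.

Note that $1+m<\nu$ and $1+m\le\lambda^{1/2}$. By \eqref{eq:u}, the third group contributes at most $2\norm u_\infty\nu^{t+1}\le\rho_t/4$ to the sum in \eqref{eq:fit}. The first two groups contribute at most $C'\nu^{-J}\min(1,\lambda^{(t-t_1)/2})$, with $C'$ independent of $J$. This is at most $\rho_t/4$ for all $t<0$ if $J$ is large. So \eqref{eq:fit} holds.

Let $p=q/2$ and $s_n=(1-2p)^{-1}\sqrt{p(1-p)/n}$. For large $n$, define $t_0$ by
\[
\theta_n:=\lambda^{t_1-t_0}s_n/\sigma\in[1,\lambda),
\]
and set $p_n=\mu_{t_0}$ and $t_n=-t_0=T_n+\O(1)$. Then $\beta_{t_0}\le n^{-c}$, and $\beta_t\ge cn^{-1/4}$ for $t_0\le t\le0$, for some $c>0$.

\emph{Step 3: the evolution equation.} Let $Y_e(t)=(X_e(t)-\mu_t)/\kappa_t$ and $y_i(t)=d_i(Y(t))$. Call $t<0$ \emph{regular} if $\abs{Y_{N_e}(t)}\le\rho_t$ for all $e$. At a regular time, \eqref{eq:rule} gives
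\begin{equation}\label{eq:Y}
Y_e(t+1)=Y_e(t)+h_t(Y_{N_e}(t))+\Xi_e(t).
\end{equation}
Given $X(t)$, the $\Xi_e(t)$ are independent, centered and bounded by $2$, with variance $\O(\beta_t)$. We apply the inequalities of Bernstein and Hoeffding, with a union bound. W.h.p., at all regular times, the row averages $\Xi_i(t)$ and the overall average $\bar\Xi(t)$ satisfy
\begin{equation}\label{eq:noise}
\max_i\abs{\Xi_i(t)}\le\sqrt{\frac{\beta_t}n}\,\log n,\qquad|\bar\Xi(t)|\le\frac{\log n}n,\qquad\norm{\Xi(t)}_\square=\O(n^{-1/2}).
\end{equation}
The same bounds hold for $Y(t_0)$, with $1$ in place of $\beta_t$. We work on this event.

If all times before $t$ are regular, then \eqref{eq:fit}, \eqref{eq:Y} and \eqref{eq:noise} give $\abs{y_i(t)}\le\rho_t/2+\O(n^{-1/2}\log^2n)$. By \eqref{eq:nbhd}, $t$ is then regular too. So all $t_0\le t<0$ are regular, and
\begin{equation}\label{eq:y}
y_i(t+1)=y_i(t)+\frac1n\sum_jh_t\Bigl(\frac{y_i(t)+y_j(t)}2\Bigr)+\Xi_i(t)+\O(1/n).
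\end{equation}

\emph{Step 4: amplification.} Let $Z_i=y_i(t_0)/s_n$. Up to a factor $1+o(1)$ these are standardized binomial variables, and any two of them share a single edge. By the central limit theorem and a second moment estimate, their empirical law converges to that of $Z$ in $\W$, and $n^{-1}\sum_i\abs{Z_i}^3\to\E\abs Z^3<2$, both in probability.

Let $\hat y$ solve \eqref{eq:y} with the same initial value and the same $\Xi_i(t)$, but with $h_t(s)=Ms$ and without the term $\O(1/n)$. This linear recursion multiplies constant vectors by $1+M$ and vectors of mean zero by $\lambda$. We measure errors in units of $\lambda^{t-t_0}s_n$ and use \eqref{eq:noise}. The mean-zero parts of the noise contribute
\[
\O\Bigl(\log n\sum_{t_0\le s<t}\lambda^{t_0-s}\sqrt{\beta_s}\Bigr)=\O\bigl(\sqrt{\beta_{t_0}}\log n\bigr)=o(1).
\]
The means of the noise and of $y(t_0)$ contribute $\O\bigl(((1+M)/\lambda^2)^{T_n}\log n\bigr)$, which is $o(1)$ because $1+M<\lambda^2$. Hence, uniformly in $i$ and in $t_0\le t\le t_1$,
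\[
\hat y_i(t)=\sigma\theta_n\lambda^{t-t_1}(Z_i+o(1)).
\]
Let $E(t)=n^{-1}\sum_i\abs{y_i(t)-\hat y_i(t)}$. Since $\abs{s-\clip(s,\delta)}\le\abs s^3/\delta^2$, w.h.p.\ we have for $t<t_1$
\[
E(t+1)\le(1+M)E(t)+2M\lambda^3\sigma\gamma^{-2}\lambda^{2(t-t_1)}+\O(1/n).
\]
Using $1+M<\lambda^2$ again, we obtain $E(t_1)\le C''\sigma\gamma^{-2}+o(1)$, where $C''$ depends only on $M$. So the empirical law of $y(t_1)/\sigma$ is within $C''\gamma^{-2}+o(1)$ of the law of $\theta_nZ$.

\emph{Step 5: shaping.} By \eqref{eq:y}, the next $L$ steps apply $S_{H_1},\dots,S_{H_L}$ to the empirical law of $y/\sigma$, up to errors $o(1)$. We choose $\gamma$ so that $(1+M)^LC''\gamma^{-2}<\Lambda\zeta$, a condition that does not involve $J$. By \eqref{eq:wass} and Lemma~\ref{lem:shape}, w.h.p.\ the empirical law of $\nu^Jy(-J)$ is within $2\zeta$ of that of $\Upsilon$. Sorting the vertices by $y_i(-J)$ gives a partition into classes whose sizes differ by at most one, with
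\[
\frac1n\sum_i|\nu^Jy_i(-J)-u_{a(i)}|\le3\zeta=\xi\omega/4 .
\]
Call $i$ \emph{good} if its term in this sum is at most $\omega/4$. At most $\xi n$ vertices are not good.

\emph{Step 6: expansion.} We claim that $|y_i(t)-\nu^tu_{a(i)}|\le\nu^t\omega$ for all good $i$ and $-J\le t\le0$. As long as this holds, the term of \eqref{eq:y} indexed by a good pair $i,j$ equals $\nu^tM(u_{a(i)}+u_{a(j)})/4$. Since $u$ has mean zero, for good $i$ we get
\[
\bigl|y_i(t+1)-y_i(t)-(\nu^{t+1}-\nu^t)u_{a(i)}\bigr|\le\xi M\norm u_\infty\nu^t+o(1).
\]
The errors made before time $t$ add up to at most $4\xi\norm u_\infty\nu^t+o(1)\le\nu^t\omega/4+o(1)$. This proves the claim by induction.

Finally, we sum \eqref{eq:Y} over $t_0\le t<0$. By \eqref{eq:noise}, $Y(t_0)+\sum_t\Xi(t)$ has cut norm $o(1)$. The sum $\sum_th_t(Y_{N_e}(t))$ is bounded by $1$ for every $e$. For a good pair $e=\{i,j\}$ it equals $u_{a(i)}+u_{a(j)}+\O(\nu^{-J})+o(1)$, with an implied constant independent of $J$. Therefore
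\[
\norm{Y(0)-(u_{a(i)}+u_{a(j)})_{ij}}_\square\le4\xi+\O(\nu^{-J})+o(1).
\]
For large $J$, this shows that $X(0)$ is $\eta$-close to $U^0$.
\end{proof}

\subsection{Conclusion of the proof}
It remains to follow the deterministic orbit for a bounded time, and to show that the graph then stays in place.

\begin{proof}[Proof of Theorem~\ref{thm:after}]
Suppose that $X(t)$ is $\eta$-close to a matrix $U$ with entries in $[0,1]$. Then $n^{-1}\sum_i|d_i(X(t))-d_{a(i)}(U)|\le2\eta+o(1)$. In the formula for $\E^{X(t)}X(t+1)$, replace each neighborhood average by the corresponding $s_{ab}(U)$. By \eqref{eq:nbhd}, this costs at most $2M\eta+o(1)$ in cut norm. On each block, the resulting matrix differs from $\Gamma(U)$ by $X(t)-U$ times a constant in $[-1,1]$. Also, w.h.p.\ $X(t+1)$ is within $\O(n^{-1/2})$ of its conditional expectation in cut norm. So w.h.p.\ $X(t+1)$ is $(k^2+2M+1)\eta$-close to $\Gamma(U)$.

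The modification in Proposition~\ref{prop:classes} does not affect the orbit of $U^0$. Given $\eta'>0$, choose $N'$ such that all entries of $\Gamma^{N'}(U^0)-A^*$ are at most $\eta'/2$ in absolute value. Apply Proposition~\ref{prop:classes} with $\eta=(k^2+2M+1)^{-N'}\eta'/2$. Then w.h.p.\ $X(t_*)$ is $\eta'$-close to $A^*$, where $t_*=t_n+N'=T_n+\O(1)$. We condition on such a graph.

Let $z^*=d(A^*)$. Choose $\omega_*>0$, independently of $\eta'$, such that $g=rA^*_{ab}$ and $f=r-g$ within distance $\omega_*$ of each $s_{ab}(A^*)$. Let $S$ be the set of vertices with $|d_i(X(t_*))-z^*_{a(i)}|\le\sqrt{\eta'}$. It omits at most $3\sqrt{\eta'}\,n$ vertices. Let $\tilde X$ be the process on the pairs inside $S$ that starts from $X(t_*)$ and in which, at each step, each pair $\{i,j\}$ is independently resampled with probability $r$ from the Bernoulli law of mean $A^*_{a(i)a(j)}$. By \eqref{eq:nbhd}, we can couple $X$ and $\tilde X$ to agree inside $S$ up to and including the first time at which
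\begin{equation}\label{eq:exit}
|d_i(X(t))-z^*_{a(i)}|>\omega_*/2\qquad\text{for some }i\in S .
\end{equation}

Inside $S$ we have $\E\tilde X(t_*+s)=(1-r)^sX(t_*)+(1-(1-r)^s)A^*$. So the expected degrees of $\tilde X$, normalized by $n-1$, stay within $\O(\sqrt{\eta'})$ of $z^*_{a(i)}$. Whatever their states, the pairs not inside $S$ contribute only $\O(\sqrt{\eta'})$ to the degrees of vertices in $S$ and to the cut norm. By Hoeffding's inequality, there is $c>0$ such that the following holds at each time, except with probability $e^{-2cn}$: all degrees of $\tilde X$ are within $\omega_*/4$ of their means, and $\tilde X$ is within $\ve$ of its mean in cut norm.

Take $\eta'$ small and use a union bound over $t_*\le t\le e^{cn}$. W.h.p., \eqref{eq:exit} does not occur in this period, and $X(t)$ is $2\ve$-close to $A^*$ throughout. Hence $\delta_\square(X(t),W)\le13\ve$.
\end{proof}

\section{Application: Limits and Homomorphism Densities}\label{sec:app}

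\begin{proof}[Proof of Corollary~\ref{cor:limits}]
Suppose that $t_n-T_n\to-\infty$. Theorem~\ref{thm:before} is uniform over rules and initial densities, so every attainable graphon is constant. All constants are attained with $f=g=0$. Now suppose that $t_n-T_n\to+\infty$ and $\log t_n=o(n)$. For each $j$, Theorem~\ref{thm:after} gives a rule and densities such that $\P(\delta_\square(X(t_n),W)>1/j)\le1/j$ for all $n\ge n_j$. We take the $n_j$ increasing and use the $j$-th construction for $n_j\le n<n_{j+1}$.
\end{proof}

We turn to the size of the deviations at bounded times. Flipping one edge changes $\t(F,X)$ by at most $2\abs{E(F)}n^{-2}$. So, for independent initial edges, Lemma~\ref{lem:var} gives
\begin{equation}\label{eq:hom}
\E\bigl|\t(F,X(t))-\E\,\t(F,X(t))\bigr|=\O_{M,F}\bigl((1+M)^tn^{-1}\bigr).
\end{equation}
Corollary~2 of \cite{SMB} states the same rate $n^{-1}$ for the distance from $\t(F,x(t))$. Here $x(t)$ is the deterministic process, given by $x(0)=X(0)$ and
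\[
x_e(t+1)=x_e(t)\bigl(1-f(x_{N_e}(t))\bigr)+(1-x_e(t))\,g(x_{N_e}(t)).
\]
For Lipschitz rules this is not correct.

\begin{example}[A bias of order $n^{-1/2}$]
Let $M'=\min(M,1)$, let $g(s)=\frac12+M'\operatorname{dist}(s,\{0,\frac12,1\})$, and let $f=1-g$. Start from the empty graph. Then $x_e(1)=x_e(2)=\frac12$ and $X(1)=\G(n,\frac12)$. The variable $(2n-4)X_{N_e}(1)$ is binomial, so the central limit theorem gives
\[
\E\,\t(K_2,X(2))-\t(K_2,x(2))=\frac{n-1}n\Bigl(\E\,g(X_{N_e}(1))-\frac12\Bigr)\sim\frac{M'}{2\sqrt{\pi n}} .
\]
\end{example}

The example also contradicts Theorem~2 of \cite{SMB}, from which that corollary is derived. The proof of that theorem treats neighborhood averages as members of the class of polynomials being estimated. In this application, however, their $2$-norm is of order $n^{-1/2}$ rather than $n^{-1}$. Theorem~1 of \cite{SMB} is not affected, and \eqref{eq:hom} restores the rate $n^{-1}$ with the mean as the center.

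\section{Discussion and Concluding Remarks}
\noindent
Theorem~\ref{thm:after} describes the worst case over $M$-Lipschitz rules. It shows that a structural statement valid beyond $T_n+\O(1)$, for all initial densities, needs a hypothesis other than a Lipschitz bound. It says nothing about the long-time behavior of any particular natural rule. Our rules have $f+g$ small, so that edges remember their state, and we make no claim of sharpness within the memoryless class $f=1-g$.

The initial density plays two roles in the construction. Its limit is of order $\ve$, because the relay only moves degrees upwards. Its exact value starts the clock, so that the shaping begins when the degree fluctuations have the right size. We do not know whether every graphon can be approximated from one fixed initial condition such as $\G(n,\frac12)$.

Finally, by \eqref{eq:hom}, homomorphism densities stay concentrated around their means until shortly before the time $\log n/\log(1+M)$, which is larger than $T_n$ by a constant factor. Between these two times the graph is asymptotically deterministic, although it can approximate any graphon. It would be interesting to know whether the second time is also sharp.

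\end{document}
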